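# The Price of Anarchy from Average to Maximum Latency

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much better off the individual users of a congested network can be than they are in a Nash equilibrium. For every class of latency functions that contains the constants and is closed under scaling, we characterize, up to an arbitrarily small error, which latencies can be guaranteed to which users. There is one characterization for general networks and one for networks with a single sink. The latter yields the exact price of anarchy for the $q$-norm of the users' latencies in single-sink networks. This value is finite for all finite $q$ whenever it is finite for the average latency. For linear latencies and $q=2$ it is $(6+\sqrt6)/5$, whereas two sinks make it infinite for every $q>1$. For polynomial latencies of degree $p$, we also identify all symmetric norms with a bounded price of anarchy. We then determine how far the equilibrium latency of a commodity with a $1/R$ share of the demand can exceed the optimal maximum latency: by a factor of order $\log R$ with a single sink, and of order $R^{p/(p+1)}$ in general. Finally, if latencies are polynomials of bounded degree and arcs may be divided into lanes, every multicommodity network has a fair flow whose maximum and average latency are both within a constant factor of optimal. Without lanes this is false.

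*Key words and phrases.* Selfish Routing, Price of Anarchy, Maximum Latency, Symmetric Norms, Evacuation, Multicommodity Flows.

## 1. Introduction

The effect of selfish route choice on the average latency is well understood. Its worst case is a constant that depends on the latency functions and not on the network. The planner of an evacuation or the operator of a communication network, however, cares particularly about the slow users. Correa, Schulz, and Stier-Moses (2007) therefore considered the maximum latency alongside the average. With one source and one sink, an equilibrium is near-optimal for both. With many sources, as in an evacuation, they found that its maximum latency can be arbitrarily far from optimal.

These two extremes leave the underlying question open: which users can a central authority help, by how much, and at whose expense? We answer this question and derive sharp bounds for objectives ranging from the average to the maximum.

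**The Model.** An instance consists of a directed graph $G=(V,A)$, possibly with parallel arcs, and a finite set $K$ of commodities. Commodity $k$ has a source, a sink, and a demand $d_k>0$, and $d:=\sum_k d_k$. The instance is *single-sink* if all sinks coincide. A feasible flow $f$ distributes each demand over simple source-sink paths. We write $f_P$ for the flow on path $P$ and $f_a$ for the load of arc $a$.

Each arc has a latency function $\ell_a$ from a class $\mathcal L$ of nonnegative, continuous, nondecreasing functions, and $\ell_P(f):=\sum_{a\in P}\ell_a(f_a)$. A *Nash equilibrium* uses only shortest paths (Wardrop 1952). It is *fair*: all users of commodity $k$ have the same latency $\pi_k$.

For $1\le q<\infty$, let
$$C_q(f):=\Big(\frac1d\sum_P f_P\,\ell_P(f)^q\Big)^{1/q},\qquad L(f):=\max\{\ell_P(f):f_P>0\}.$$
A system optimum $f^{\rm SO}$ minimizes the average latency $C_1$, and a min-max flow $f^{\rm MM}$ minimizes $L$. The *price of anarchy* of an objective on a family of instances is the supremum of the ratio of its value at an equilibrium to its optimal value. For $C_1$ it is at most
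$$\alpha:=\frac1{1-\beta},\qquad\text{where}\quad \beta:=\sup_{\ell\in\mathcal L,\ 0\le y\le x}\frac{y\,(\ell(x)-\ell(y))}{x\,\ell(x)}$$
and $0/0:=0$ (Roughgarden 2003; Correa, Schulz, and Stier-Moses 2004).

We call $\mathcal L$ *scalable* if it contains the constant functions and contains $x\mapsto b\,\ell(b'x)$ for all $\ell\in\mathcal L$ and $b,b'>0$. Only our lower bounds need this property. The main example is the class $\mathcal L_p$ of polynomials of degree at most $p\ge1$ with nonnegative coefficients, for which $\beta=p\,(p+1)^{-1-1/p}$. Functions in $\mathcal L_1$ are called linear.

**Main Results.** Compare an equilibrium $f$ with a feasible flow $g$. We say that a user who travels on arc $a$ in $g$ has *room* $f_a/g_a$ there. Saving time requires room, at an exchange rate given by a convex function that depends only on $\mathcal L$.

In a general network, the users share one budget of room. With a single sink, there is a separate budget at every equilibrium distance from the sink. Section 3 proves these constraints and shows that, for scalable classes, there are no others. The search for a worst network thereby becomes an allocation problem in which no graph appears.

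Section 4 solves this problem for $C_q$. In single-sink networks with latencies in $\mathcal L_p$, the price of anarchy is exactly
$$\Big(1-\beta^{1/q}\Big(\frac{pq}{pq+1}\Big)^{1-1/q}\Big)^{-1}.\tag{1}$$
We give a variational formula for every scalable class and a bicriteria bound for arbitrary latencies. We also classify the symmetric norms with a bounded price of anarchy. For general networks with latencies in $\mathcal L_p$, these are just the norms equivalent to the average.

Section 5 treats the maximum latency. The bound of Correa, Schulz, and Stier-Moses (2007, Theorem 5.2) is $\pi_k\le\alpha\,(d/d_k)\,L(f^{\rm MM})$. For a single sink we replace $d/d_k$ by $1+\ln(d/d_k)$, and we find the best leading constant for $\mathcal L_p$. For general networks and scalable classes we find the exact dependence on $d/d_k$. Table 1 lists the linear case. Its first row and first column follow from earlier work.

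**Table 1.** Worst-case ratios for linear latencies.

| | one source, one sink | single sink | general |
|---|---|---|---|
| $C_1$ | $4/3$ | $4/3$ | $4/3$ |
| $C_2$ | $4/3$ | $(6+\sqrt6)/5$ (Cor. 4.2) | $\infty$ (Thm. 4.5) |
| $C_q$, $q\to\infty$ | $4/3$ | $\sim q/(1+\ln4)$ (Cor. 4.2) | $\infty$ (Thm. 4.5) |
| $\pi_k/L(f^{\rm MM})$ for $d/d_k\le R$ | $4/3$ | $\sim\ln R/(1+\ln 4)$ (Thm. 5.2) | $\frac12+\sqrt{R-\frac34}$ for $R\ge3$ (Thm. 5.3) |

Section 6 returns to the search for flows that are fast, fair, and efficient at once. They need not exist with two commodities. For latencies in $\mathcal L_p$, they always exist if the model is extended so that room can be reserved in the form of lanes.

**Related Work.** Roughgarden and Tardos (2002) proved the bound $4/3$ for the average latency. They also showed that an equilibrium costs no more than an optimal routing of twice the demand. Roughgarden (2003) showed that two parallel arcs are a worst case for every class containing the constants. For single-sink networks, Theorem 4.1 and Corollary 4.3 extend these results from $q=1$ to all $q$. We know of no earlier network-independent bound for $q>1$ with several sources.

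The maximum latency was studied by Weitz (2001), Roughgarden (2004), and Correa, Schulz, and Stier-Moses (2007). Lin et al. (2011) showed that, with unrestricted latencies and two commodities, its price of anarchy can be exponential in the size of the network. Christodoulou and Koutsoupias (2005) obtained the order $\sqrt n$ for linear congestion games with $n$ atomic players. Theorem 5.3 is an exact nonatomic counterpart of their result. Other objectives include the geometric mean in load balancing (Bilò et al. 2022) and various measures of unfairness (Basu et al. 2017; Su et al. 2026).

Several of our tools have precedents. The single-sink constructions develop the chain of parallel arcs in Proposition 5.3 of Correa, Schulz, and Stier-Moses (2007). Ordering nodes by equilibrium distance is familiar from Roughgarden (2004). The analysis in Section 4 follows the pattern of Hardy's inequality and of the indices of Boyd (1969); see Bennett and Sharpley (1988). Changing how a resource is shared is the idea behind coordination mechanisms (Christodoulou, Koutsoupias, and Nanavati 2009) and priority routing (Farzad, Olver, and Vetta 2008; Li, Skopalik, and Uetz 2026). The fixed point over weights in Section 6 is in the spirit of Negishi (1960).

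## 2. An Example

Take three nodes $2,1,0$, where $0$ is the sink. Two arcs with latencies $x/2$ and $1$ lead from node $2$ to node $1$. Two arcs with latencies $x/8$ and $1$ lead from node $1$ to node $0$. Node $2$ has demand $2$ and node $1$ has demand $6$.

In the equilibrium $f$, everybody uses the nonconstant arcs, and every arc has latency $1$. Let $g$ be the following flow. The far users split evenly in the first stage and take the nonconstant arc in the second. The near users take the constant arc.

**Table 2.** The two flows of the example.

| | far users | near users | $C_1$ | $C_4$ | $L$ |
|---|---|---|---|---|---|
| $f$ | $2$ | $1$ | $1.25$ | $1.476\ldots$ | $2$ |
| $g$ | $3/4$ and $5/4$ | $1$ | $1$ | $1.022\ldots$ | $1.25$ |

The ratio exceeds $4/3$ for both $C_4$ and $L$. In the second stage, the far users have room $4$ and the near users have room $0$. In the first stage, half of the far users have room $2$ and the others have room $0$. The mean room is $1$ in each stage. Thus the far users can obtain room from the near users, but only on the part of the trip that they have in common.

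## 3. Attainable Latencies

We begin with the exchange rate between room and time. The *admissible pairs* of $\mathcal L$ are $(0,1)$ and all pairs
$$\big(x/y,\ \ell(y)/\ell(x)\big)\qquad\text{with }\ell\in\mathcal L,\ x,y>0,\ \ell(x)>0 .$$
For $w\ge0$, let $h(w)$ be the infimum of the second coordinate over all convex combinations of admissible pairs whose first coordinate is at most $w$.

**Lemma 3.1.** *The function $h$ is convex, continuous, and nonincreasing, with values in $[0,1]$. It satisfies $h(w)\ge1-\beta w$, with equality for $w\le1$. In particular, $h(1)=1/\alpha$. Moreover,*
$$\ell(y)\ge h(x/y)\,\ell(x)\qquad\text{for all }\ell\in\mathcal L,\ x\ge0,\ y>0.\tag{2}$$
*For $\mathcal L_p$, let $\bar w:=(p+1)^{1/p}$. Then $h(w)=1-\beta w$ for $w\le\bar w$, and $h(w)=w^{-p}$ for $w\ge \bar w$.*

*Proof.* Convexity, monotonicity, the range, and (2) follow from the definition. Every admissible pair $(w',c')$ satisfies $c'\ge1-\beta w'$, which gives the lower bound.

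For $w\le1\le w'$, combine $(w',c')$ with weight $w/w'$ and $(0,1)$ with the remaining weight. This shows that $h(w)\le1-w(1-c')/w'$, and taking the infimum gives equality on $[0,1]$. A finite convex function on $[0,\infty)$ that is affine near $0$ is continuous.

For $\mathcal L_p$, every admissible pair $(w,c)$ has $c\ge\min\{1,w^{-p}\}$, and the monomial $x^p$ yields $(w,w^{-p})$. The tangent from $(0,1)$ to the curve $w^{-p}$ has slope $-\beta$ and touches it at $\bar w$. □

A *profile* is a finite list of groups $(m_i,\pi_i,\lambda_i)$. Group $i$ has mass $m_i>0$, equilibrium latency $\pi_i\ge0$, and new latency $\lambda_i\ge0$. We write $m(t):=\sum_{i:\pi_i>t}m_i$ and refer to $t\ge0$ as a *level*.

An equilibrium $f$ and a feasible flow $g$ define a profile with one group for each path $P$ used by $g$. Its mass is $g_P$, its equilibrium latency $\pi_P$ is that of its commodity, and its new latency is $\ell_P(g)$.

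A profile is *balanced* if there are numbers $w_i\ge0$ such that
$$\lambda_i\ge\pi_i\,h(w_i)\ \text{ for all } i,\qquad \sum_i m_i\pi_iw_i\le\sum_im_i\pi_i.\tag{3}$$
It is *levelwise balanced* if there are step functions $w_i:[0,\pi_i)\to\mathbb R_{\ge0}$ such that
$$\lambda_i\ge\int_0^{\pi_i}h(w_i(t))\,dt\ \text{ for all } i,\qquad\sum_{i:\pi_i>t}m_iw_i(t)\le m(t)\ \text{ for all }t\ge0.\tag{4}$$

**Theorem 3.2.** *Let $f$ be a Nash equilibrium and $g$ a feasible flow of an instance with latencies in $\mathcal L$. Their profile is balanced. If the instance is single-sink, it is levelwise balanced.*

*Proof.* Let $P$ be used by $g$. If $\pi_P=0$, put $w_P:=0$. Otherwise $\ell_P(f)\ge\pi_P>0$, and we put
$$w_P:=\frac1{\ell_P(f)}\sum_{a\in P}\ell_a(f_a)\frac{f_a}{g_a}.$$
By (2) and Jensen's inequality, $\ell_P(g)\ge\ell_P(f)h(w_P)\ge\pi_Ph(w_P)$. Furthermore,
$$\sum_Pg_P\pi_Pw_P\le\sum_Pg_P\ell_P(f)w_P\le\sum_af_a\ell_a(f_a)=\sum_Pg_P\pi_P .$$
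This proves (3).

Now assume that there is a single sink, and discard the nodes that cannot reach it. Let $\pi(v)$ be the distance from $v$ to the sink under the arc lengths $\ell_a(f_a)$. An arc $a=(v,v')$ *spans* level $t$ if $\pi(v')\le t<\pi(v)$. The levels spanned by $a$ form an interval of length at most $\ell_a(f_a)$.

Distances do not increase along a path used by $f$. Such a path therefore has exactly one arc spanning $t$ if its latency exceeds $t$, and none otherwise. Hence
$$\sum_{a\text{ spans }t}f_a=m(t).\tag{5}$$

For $t<\pi_P$, a path $P$ used by $g$ contains at least one arc spanning $t$. Let $a$ be the first one, and put $w_P(t):=f_a/g_a$. The paths that select $a$ at level $t$ have total mass at most $g_a$. Together with (5), this gives the second part of (4). For the first part, (2) yields
$$\ell_P(g)\ge\sum_{a\in P}h(f_a/g_a)\,\ell_a(f_a)\ge\int_0^{\pi_P}h(w_P(t))\,dt. \qquad\square$$

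For the converse we need a network in which a prescribed exchange of room takes place. A *chain* is a series composition of bundles of parallel arcs.

**Lemma 3.3.** *Let $\mathcal L$ be scalable and $\tau,\varepsilon>0$. Suppose that $m_1,\dots,m_n>0$ and $w_1,\dots,w_n\ge0$ satisfy $\sum_im_iw_i\le\sum_im_i$. Then there is a chain with latencies in $\mathcal L$ and two flows of value $\sum_im_i$ through it with the following properties. Under the first flow, every path through the chain has latency $\tau$. The second flow consists of parts of value $m_i$, and part $i$ uses only paths of latency at most $\tau(h(w_i)+\varepsilon)$.*

*Proof.* For each $i$, choose a convex combination of admissible pairs with coordinates at most $w_i$ and $h(w_i)+\varepsilon/2$. Round its weights down to multiples of $1/M$, and give the remaining weight to $(0,1)$. For large $M$, this produces admissible pairs $(w_{ij},c_{ij})$, $j\in\mathbb Z_M$, with
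$$\frac1M\sum_jw_{ij}\le w_i,\qquad\frac1M\sum_jc_{ij}\le h(w_i)+\varepsilon .$$

The chain consists of $M$ identical bundles. Each has an arc of constant latency $\tau/M$. For every $(i,j)$ with $w_{ij}>0$, it also has an arc $e_{ij}$ whose latency is $\tau/M$ at load $w_{ij}m_i/M$ and $c_{ij}\tau/M$ at load $m_i/M$. Such a function is obtained by scaling the function that defines the pair. If $w_{ij}=0$, let $e_{ij}$ denote the constant arc.

The first flow puts $w_{ij}m_i/M$ on $e_{ij}$ and the remainder on the constant arc. The remainder is nonnegative by assumption, and all arcs have latency $\tau/M$.

For the second flow, split part $i$ into $M$ equal pieces, and let piece $j$ use $e_{i,j+s}$ in bundle $s$. Each $e_{ij}$ with $w_{ij}>0$ then has load $m_i/M$, so every piece of part $i$ has latency $(\tau/M)\sum_jc_{ij}$. □

**Theorem 3.4.** *Let $\mathcal L$ be scalable and $\varepsilon>0$. For every balanced profile there is an instance with latencies in $\mathcal L$ and one commodity of demand $m_i$ per group, together with a Nash equilibrium $f$ and a feasible flow $g$, such that all users of commodity $i$ have latency $\pi_i$ under $f$ and at most $\lambda_i+\varepsilon$ under $g$. For every levelwise balanced profile there is such an instance whose network is a chain with a single sink.*

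*Proof.* Consider first a levelwise balanced profile. Cut $[0,\max_i\pi_i)$ into intervals at all values $\pi_i$ and at all breakpoints of the functions $w_i$. For each interval $[t,t')$, apply Lemma 3.3 with $\tau=t'-t$ and an error $\varepsilon'$ to the groups with $\pi_i>t$ and their rooms $w_i(t)$.

Concatenate these chains in order of decreasing level, and append an arc of latency zero leading to the sink. Commodity $i$ enters at level $\pi_i$. The first flows combine to an equilibrium with latencies $\pi_i$. The second flows combine to a flow in which commodity $i$ has latency at most $\lambda_i+\varepsilon'\pi_i$.

Now consider a balanced profile. Groups with $\pi_i=0$ receive a separate arc of latency zero. Number the other groups $1,\dots,n$. For a small $\tau>0$, put
$$n_i:=\lfloor\pi_i/\tau\rfloor,\qquad Z:=\prod_i\{1,\dots,n_i\},\qquad \theta:=\frac{\sum_im_in_i\tau}{\sum_im_i\pi_i}.$$
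By (3), the masses $m_in_i/|Z|$ and the rooms $\theta w_i$ satisfy the assumption of Lemma 3.3. Place a copy of the resulting chain, with error $\varepsilon'$, at every point of the grid $Z$. If $z'$ arises from $z$ by increasing one coordinate by $1$, join the exit of copy $z$ to the entry of copy $z'$ by an arc of latency zero.

Commodity $i$ has its own source and sink. Its source is joined to the entries of all copies with $z_i=1$ by arcs of constant latency $\pi_i-n_i\tau$. The exits of all copies with $z_i=n_i$ are joined to its sink by arcs of latency zero.

Split commodity $i$ evenly over the $|Z|/n_i$ grid lines in direction $i$. Every copy then carries $m_in_i/|Z|$ units of it. If all copies use their first flow, these lines have latency $\pi_i$. They are shortest paths, because every path of commodity $i$ crosses at least $n_i$ copies. If all copies use their second flow, commodity $i$ has latency at most $\tau+\pi_i(h(\theta w_i)+\varepsilon')$. Since $\theta\to1$ as $\tau\to0$ and $h$ is continuous, small values of $\tau$ and $\varepsilon'$ prove the claim. □

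Most of our single-sink lower bounds come from one family of profiles.

**Lemma 3.5.** *Let $0<z<1$, and let $0\le r_0\le r_1\le\cdots$ satisfy $(1-z)\sum_{i\ge0}z^ir_i\le1$. For any $0=\pi_0<\pi_1<\dots<\pi_n$, the profile with groups $j=1,\dots,n$ given by*
$$m_j=z^j,\qquad\lambda_j=\sum_{i=1}^j(\pi_i-\pi_{i-1})\,h(r_{j-i})$$
*is levelwise balanced.*

*Proof.* On $[\pi_{i-1},\pi_i)$, give group $j\ge i$ the room $r_{j-i}$. The mean room is the geometrically weighted mean of $r_0,\dots,r_{n-i}$. Because the sequence is nondecreasing, this is at most the weighted mean of the entire sequence. □

## 4. The Price of Anarchy for Norms

For $1\le q<\infty$, define $\alpha_q\in[1,\infty]$ by
$$\frac1{\alpha_q}:=\inf\Big\{\int_0^1h(w(u))\,du\ :\ \int_0^1q\,u^{q-1}w(u)\,du\le1\Big\},\tag{6}$$
where $w:(0,1]\to\mathbb R_{\ge0}$ is measurable. Jensen's inequality shows that $\alpha_1=\alpha$.

**Theorem 4.1.** *In single-sink networks with latencies in $\mathcal L$, the price of anarchy of $C_q$ is at most $\alpha_q$. If $\mathcal L$ is scalable, it equals $\alpha_q$, even when only chains are allowed.*

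*Proof.* Take the profile of an equilibrium $f$ and a feasible flow $g$, with rooms as in (4). We may assume that $S:=\sum_im_i\pi_i^q$ is positive. For $u<1$, define
$$w(u):=\frac1S\sum_{i:\pi_i>0}m_i\pi_i^q\,w_i(u\pi_i).$$
This function is feasible in (6), because
$$\int_0^1qu^{q-1}w(u)\,du=\frac1S\sum_im_i\int_0^{\pi_i}qt^{q-1}w_i(t)\,dt\le\frac1S\int_0^\infty qt^{q-1}m(t)\,dt=1 .$$
Jensen's inequality, (4), and Hölder's inequality now give
$$\frac1{\alpha_q}\le\int_0^1h(w(u))\,du\le\frac1S\sum_im_i\pi_i^{q-1}\lambda_i\le\Big(\frac1S\sum_im_i\lambda_i^q\Big)^{1/q}=\frac{C_q(g)}{C_q(f)} .$$

For tightness, let $w$ be feasible in (6). Its nonincreasing rearrangement has the same objective value and is also feasible, since $u^{q-1}$ is nondecreasing. So assume that $w$ is nonincreasing.

Fix $b>1$, and apply Lemma 3.5 with $z=b^{-q}$, $r_i=w(b^{-i})$, and $\pi_j=b^j$ for $j\ge1$. Its assumption holds because $(1-z)z^i$ is the integral of $qu^{q-1}$ over $[b^{-i-1},b^{-i}]$, where $w\ge r_i$. We obtain
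$$\lambda_j\le1+c_b\,\pi_j,\qquad c_b:=\sum_{i\ge0}(b^{-i}-b^{-i-1})\,h(w(b^{-i})).$$
Here $\sum_jm_j\pi_j^q=n$ and $\sum_jm_j\le1/(1-z)$. Theorem 3.4 with $\varepsilon=1$ and Minkowski's inequality yield an instance with
$$\frac{C_q(g)}{C_q(f)}\le c_b+2\,\big(n(1-z)\big)^{-1/q}.$$
Let $n\to\infty$ and then $b\to1$. Since $c_b$ is a Riemann sum of the bounded monotone function $h\circ w$, it tends to $\int_0^1h(w(u))\,du$. □

**Corollary 4.2.** *In single-sink networks with latencies in $\mathcal L_p$, the price of anarchy of $C_q$ is given by* (1).

*Proof.* By Lemma 3.1, a minimizer of $h(w)+\mu w$ over $w\ge0$ is
$$w=0\ \text{ if }\mu\ge\beta,\qquad w=\bar w\,(\beta/\mu)^{1/(p+1)}\ \text{ if }0<\mu\le\beta.\tag{7}$$
Define $u_0$ by $u_0^q=\beta(pq+1)/(pq)$. As $\beta\le p/(p+1)$, we have $u_0\le1$. Let $w(u):=\bar w\,(u_0/u)^{(q-1)/(p+1)}$ for $u\le u_0$, and $w(u):=0$ otherwise. Using $(p+1)\bar w=p/\beta$, we get
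$$\int_0^1qu^{q-1}w(u)\,du=\frac{q(p+1)\bar w\,u_0^q}{pq+1}=1 .$$
By (7), $w(u)$ minimizes $h(w)+\beta(u/u_0)^{q-1}w$ for every $u$. It therefore minimizes a Lagrangian of (6) and satisfies the constraint with equality, so it is optimal. Its value is $1-u_0+u_0/(pq+1)$, the reciprocal of (1). □

**Table 3.** The price of anarchy of $C_q$ in single-sink networks, rounded.

| | $q=1$ | $q=2$ | $q=4$ | $q=10$ |
|---|---|---|---|---|
| $p=1$ | 1.33 | 1.69 | 2.49 | 4.97 |
| $p=2$ | 1.63 | 2.25 | 3.59 | 7.69 |
| $p=4$ | 2.15 | 3.22 | 5.47 | 12.30 |

The same argument compares an equilibrium with a flow that carries more traffic.

**Corollary 4.3.** *Let $f$ be a Nash equilibrium of a single-sink instance with latencies in $\mathcal L$, and let $g$ be feasible for the demands $\kappa d_k$, where $\kappa\ge1$. Then*
$$C_q(g)\ge\big(1-(\beta/\kappa)^{1/q}\big)\,C_q(f).$$
*Moreover, $\alpha_q\le(1-\beta^{1/q})^{-1}$, which is finite whenever $\alpha$ is. For $\kappa=2^q$ and arbitrary latencies, $\sum_Pf_P\ell_P(f)^q\le\sum_Pg_P\ell_P(g)^q$.*

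*Proof.* The right-hand side of (5) becomes $m(t)/\kappa$. The proof of Theorem 4.1 thus produces a function $w$ with $\int_0^1 qu^{q-1}w\le1/\kappa$ and $\int_0^1 h(w)\le C_q(g)/C_q(f)$.

If $\beta=0$, then $h=1$ and we are done. Otherwise let $u_0:=(\beta/\kappa)^{1/q}$ and $\mu(u):=(u/u_0)^{q-1}$. Then
$$h(w)\ge\max\{0,1-\beta w\}\ge\min\{1,\mu\}-\mu\beta w .$$
Integration gives $\int_0^1 h(w)\ge(u_0/q+1-u_0)-u_0/q=1-u_0$. For $\kappa=1$, this calculation applies to every feasible solution of (6). The last claim follows from $\beta\le1$. □

We next consider arbitrary symmetric norms. The following consequence of (4) will also be used in Section 5.

**Lemma 4.4.** *If $\alpha<\infty$, every levelwise balanced profile satisfies, for all $t\ge0$,*
$$\int_t^\infty m(s)\,ds\le\alpha\sum_{i:\pi_i>t}m_i\lambda_i .$$

*Proof.* Jensen's inequality and (4) give $\sum_{i:\pi_i>s}m_ih(w_i(s))\ge m(s)h(1)$. Integrate over $s\ge t$. □

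Identify the users with the interval $(0,1)$. Let $\varphi_g$ be the nonincreasing step function that lists their latencies under $g$, extended by zero to $[1,\infty)$. By a *symmetric norm* we mean an objective of the form
$$N(\varphi)=\sup_{\psi\in\Psi}\int_0^1\varphi(u)\psi(u)\,du,$$
where $\Psi$ is a set of nonnegative nonincreasing functions and $N(1)=1$. This covers $C_q$, $L$, the mean latency of the slowest one percent, and every normalized rearrangement-invariant function norm (Bennett and Sharpley 1988, Chapter 2).

For $\kappa\ge1$, let
$$\delta(\kappa):=\sup_\varphi\frac{N(\varphi(\kappa\,\cdot))}{N(\varphi)},$$
where $\varphi$ ranges over the nonzero, nonnegative, nonincreasing step functions that vanish on $[1,\infty)$. This quantity measures how the objective responds when every latency is incurred by $\kappa$ times fewer users. It equals $\kappa^{-1/q}$ for $C_q$ and $1$ for $L$.

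**Theorem 4.5.** *Let $N$ be a symmetric norm and $\alpha<\infty$.*

(a) *In single-sink networks, the price of anarchy of $N$ is at most $\alpha\int_1^\infty\delta(\kappa)\,d\kappa/\kappa$.*

*Suppose in addition that $\mathcal L$ is scalable and contains an unbounded function.*

(b) *In single-sink networks, the price of anarchy of $N$ is finite if and only if $\delta(\kappa)<1$ for some $\kappa$.*

(c) *In general networks, it is finite if and only if $N$ is at most a constant times the average latency. For $C_q$ with $q>1$, it is infinite already with two commodities.*

*Proof.* (a) Let $f$ be an equilibrium and $g$ a feasible flow. Put $F(u):=\int_0^u\varphi_f$ and $H(u):=\int_0^u\varphi_g$. Lemma 4.4 with $t=0$ gives $F(1)\le\alpha H(1)$. With $t=\varphi_f(u)$ it gives $F(u)-u\varphi_f(u)\le\alpha H(u)$, that is, $-(F(u)/u)'\le\alpha H(u)/u^2$ almost everywhere. Integrating from $u$ to $1$, and then by parts, we obtain
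$$F(u)\le\alpha\Big(H(u)+u\int_u^1\frac{\varphi_g(s)}s\,ds\Big)=\alpha\int_0^u\int_1^\infty\varphi_g(\kappa s)\,\frac{d\kappa}\kappa\,ds .$$
Every $\psi\in\Psi$ is a nonnegative mixture of indicator functions of intervals $(0,u)$. Therefore
$$\int_0^1\varphi_f\psi\le\alpha\int_1^\infty N(\varphi_g(\kappa\,\cdot))\frac{d\kappa}\kappa\le\alpha\,N(\varphi_g)\int_1^\infty\delta(\kappa)\frac{d\kappa}{\kappa}.$$

(b) The function $\delta$ is nonincreasing, submultiplicative, and at most $1$. If it takes a value below $1$, it decays polynomially, and the integral in (a) is finite.

Suppose instead that $\delta\equiv1$. Fix $W>1$ and $n$, and choose $\varphi$ with $N(\varphi(W^n\cdot))\ge N(\varphi)/2$. Give user $u$ the equilibrium latency
$$\pi(u):=\sum_{j=0}^{n-1}\varphi(W^ju),$$
so that $N(\pi)\ge nN(\varphi)/2$. Give this user room $W$ at the levels $t<\pi(Wu)$ and room $0$ at the other levels. At each level, a fraction $1/W$ of the users present has room $W$. The profile is thus levelwise balanced with
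$$\lambda(u)=\pi(u)-\pi(Wu)+h(W)\pi(Wu)\le\varphi(u)+h(W)\pi(u).$$
By Theorem 3.4, the reciprocal of the price of anarchy is at most $2/n+h(W)$. Since $\mathcal L$ contains an unbounded function, $h(W)\to0$ as $W\to\infty$.

(c) Chebyshev's integral inequality gives $N(\varphi)\ge\int_0^1\varphi$. If $N$ is at most $c$ times the average, its price of anarchy is therefore at most $c\alpha$.

Otherwise, for every $W$ there is a nonzero $\varphi$ with $N(\varphi)\ge W^2\int_0^1\varphi$. We may assume that it vanishes beyond $1/2$, since this truncation loses at most half of the norm. Give the users in its support the equilibrium latency $\varphi(u)$ and room $W$. Give all other users the equilibrium latency $\eta:=2W\int_0^1\varphi$ and room $0$.

This profile is balanced, with new latencies at most $h(W)\varphi+\eta$. Its equilibrium latencies have norm at least $N(\varphi)$. By Theorem 3.4, the reciprocal of the price of anarchy is at most $h(W)+2/W$, which tends to $0$. For $C_q$ with $q>1$, we can take $\varphi$ to be an indicator function, so that there are only two groups. □

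## 5. The Maximum Latency Objective

Theorem 4.5 includes the known fact that the price of anarchy of $L$ is unbounded with a single sink. The next result shows that very few users can be responsible for this.

**Theorem 5.1.** *Consider a Nash equilibrium of a single-sink instance with latencies in $\mathcal L$, where $\alpha<\infty$. For $x\ge1$, the fraction of users whose latency exceeds $x\,\alpha L(f^{\rm MM})$ is at most $e^{1-x}$. Moreover, every commodity $k$ satisfies*
$$\pi_k\le\alpha\,\min\{1+\ln(d/d_k),\ |K|\}\;L(f^{\rm MM}).$$

*Proof.* Let $b:=\alpha L(f^{\rm MM})$ and $M(t):=\int_t^\infty m(s)\,ds$. Lemma 4.4 gives $M(t)\le b\,m(t)$. If $b=0$, all equilibrium latencies vanish. Otherwise, $M'=-m$ almost everywhere and $M(0)\le bd$ imply that $M(t)\le bd\,e^{-t/b}$.

Each unit of flow with latency at least $xb$ contributes at least $b$ to $M((x-1)b)$. There are thus at most $d\,e^{1-x}$ such units. This proves the tail bound and the logarithmic bound.

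Finally, let $t<t'$ be consecutive values among $0$ and the numbers $\pi_k$. Then $(t'-t)m(t)\le M(t)\le b\,m(t)$, so each of the at most $|K|$ gaps has length at most $b$. □

The factor $\alpha|K|$ is tight if $\mathcal L$ is scalable and contains an unbounded function. To see this, use Lemma 3.5 with $n=|K|$, $\pi_j=j$, $r_0=1-\varepsilon$, $r_1=r_2=\dots=W$, and $z=\varepsilon/W$. All new latencies are at most $h(1-\varepsilon)+nh(W)$, which is arbitrarily close to $1/\alpha$.

The logarithm is also necessary. For polynomials we can identify its coefficient.

**Theorem 5.2.** *Fix $p$, and let $\sigma:=1/p+\ln(1/\beta)$. The supremum of $\pi_k/L(f^{\rm MM})$ over single-sink instances with latencies in $\mathcal L_p$ and commodities with $d/d_k\le R$ is $(1+o(1))\ln R/\sigma$ as $R\to\infty$.*

*Proof.* Let $s_0:=\ln(1/\beta)$. Put $\hat w(s):=0$ for $0\le s<s_0$, and $\hat w(s):=\bar w\,e^{(s-s_0)/(p+1)}$ for $s\ge s_0$. Direct integration gives
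$$\int_0^\infty e^{-s}\hat w(s)\,ds=1,\qquad\int_0^\infty h(\hat w(s))\,ds=\sigma .$$
By (7), $\hat w(s)$ minimizes $h(w)+e^{-s}w$. Denote the minimum by $J(s)\ge0$, so that $\int_0^\infty J=1+\sigma$.

For the upper bound, normalize $L(f^{\rm MM})=1$, take $g=f^{\rm MM}$, and fix $0<\gamma<\sigma$. Substituting $s=\gamma(\pi_i-t)$ in (4), we find for every group that
$$\gamma\ge\gamma\lambda_i\ge\int_0^{\gamma\pi_i}J(s)\,ds-e^{-\gamma\pi_i}\int_0^{\pi_i}\gamma e^{\gamma t}w_i(t)\,dt .$$
Multiply by $m_ie^{\gamma\pi_i}$ and sum over $i$. By (4), the subtracted terms add up to at most $\int_0^\infty\gamma e^{\gamma t}m(t)\,dt\le\sum_im_ie^{\gamma\pi_i}$. Hence
$$\sum_im_ie^{\gamma\pi_i}\Big(\int_0^{\gamma\pi_i}J-1-\gamma\Big)\le0 .$$

The expression in parentheses is always at least $-1-\gamma$. It is at least $(\sigma-\gamma)/2$ once $\gamma\pi_i\ge S$, for some $S$ that depends only on $p$ and $\gamma$. Consequently, either $\gamma\pi_k<S$ or
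$$d_k\,e^{\gamma\pi_k}\,(\sigma-\gamma)/2\le(1+\gamma)\,e^Sd .$$
In both cases $\gamma\pi_k\le\ln R+O(1)$, and $\gamma$ can be taken arbitrarily close to $\sigma$.

For the lower bound, fix $\eta>0$ and use Lemma 3.5 with $z=e^{-\eta}$, $r_i=\hat w(i\eta)$, and $\pi_j=j\eta$. Because $\hat w$ is nondecreasing, the assumption of the lemma holds and $\lambda_j\le\sigma+\eta$ for all $j$. The total mass is at most $e^{n\eta}/(e^\eta-1)$ times $m_n$. We can therefore choose $n$ with $n\eta=\ln R-O(1)$ while keeping this ratio at most $R$. Theorem 3.4 with $\varepsilon=\eta$ gives a latency ratio of at least $n\eta/(\sigma+2\eta)$. Let $R\to\infty$ and then $\eta\to0$. □

In a general network, a commodity can collect room from all other users along its entire trip. This leads to a polynomial dependence on $R$ for polynomial latencies.

**Theorem 5.3.** *For $R\ge1$, let*
$$\rho(R):=\sup\Big\{\pi>0:\ \pi\,h\Big(1+\frac{R-1}\pi\Big)\le1\Big\}.$$
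*In every instance with latencies in $\mathcal L$ and $L(f^{\rm MM})>0$, each commodity with $d/d_k\le R$ satisfies $\pi_k\le\rho(R)\,L(f^{\rm MM})$. If $\mathcal L$ is scalable, this is best possible, even with at most two commodities.*

*Proof.* Normalize $L(f^{\rm MM})=1$, assume that $\pi_k>0$, and take rooms as in (3) for $g=f^{\rm MM}$. Let $w$ be the mean room of the groups of commodity $k$. By Jensen's inequality, $\pi_kh(w)\le1$.

Every other group satisfies $\pi_i(1-w_i)\le\pi_ih(w_i)\le1$. The budget in (3) therefore gives $d_k\pi_k(w-1)\le d-d_k$. Thus $w\le1+(R-1)/\pi_k$, and the bound follows because $h$ is nonincreasing.

Conversely, let $\pi$ belong to the set defining $\rho(R)$. Take one group of mass $1$, equilibrium latency $\pi$, and room $1+(R-1)/\pi$. If $R>1$, add a group of mass $R-1$, equilibrium latency $1$, and room $0$. With all new latencies equal to $1$, this profile is balanced, and Theorem 3.4 applies. □

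For linear latencies, Lemma 3.1 gives $\rho(R)=1+R/3$ for $R\le3$ and $\rho(R)=\frac12+\sqrt{R-3/4}$ for $R\ge3$. For $\mathcal L_p$ and large $R$, the value $\rho=\rho(R)$ solves $\rho^{1+1/p}-\rho=R-1$, so that $\rho(R)\sim R^{p/(p+1)}$.

## 6. Lanes

In general networks, even a central authority may be unable to make a flow both fast and efficient.

**Proposition 6.1.** *There are two-commodity instances with linear latencies and $O(n)$ arcs in which every feasible flow is a factor $\Omega(\sqrt n)$ from optimal for $L$ or for $C_1$.*

*Proof.* Take disjoint arcs $e_1,\dots,e_n$ of latency $x$, and join them in series by arcs of latency zero. Commodity $1$ has demand $1/n$ and must traverse this path. Commodity $2$ has demand $n$ and a direct arc of latency $\sqrt n$. In addition, arcs of latency zero lead from its source to the tail of each $e_i$, and from the head of each $e_i$ to its sink.

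Routing commodity $2$ on the direct arc shows that $L(f^{\rm MM})\le\sqrt n$. Spreading it evenly over the arcs $e_i$ shows that $C_1(f^{\rm SO})\le4$. If a flow sends at least half of commodity $2$ on the direct arc, its average latency is at least $\sqrt n/4$. Otherwise commodity $1$ has latency at least $n/2$. □

The difficulty is that all users of an arc have the same room. We now extend the model, assuming for the rest of this section that latencies lie in $\mathcal L_p$. An arc $a$ may be divided into finitely many *lanes* of total width at most $1$, where a lane of width $y$ and load $x$ has latency $\ell_a(x/y)$. A *flow with lanes* is a feasible flow in a network divided in this way. Ordinary flows are a special case, and $f^{\rm SO}$ and $f^{\rm MM}$ still refer to the undivided network.

Given weights $\omega_k>0$, we divide each arc by a local rule. For nonconstant $\ell_a$, the function
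$$B_a(z):=\max_{y\ge0}\ y\,(\ell_a(z)-\ell_a(y))$$
is an increasing continuous bijection of $[0,\infty)$, and $B_a(z)\le\beta z\ell_a(z)$. Let $f_a^k$ be the flow of commodity $k$ on $a$. If $f_a>0$, there are unique positive numbers $\mu_a$ and $z_a^k$ with
$$\omega_kB_a(z_a^k)=\mu_a\ \text{ for all }k,\qquad\sum_kf_a^k/z_a^k=1.\tag{8}$$
If $f_a=0$ or $\ell_a$ is constant, set $\mu_a:=0$ and $z_a^k:=f_a$.

A commodity $k$ that uses $a$ receives its own lane of width $f_a^k/z_a^k$. It faces the latency $\ell_a(z_a^k)$, whether or not it currently uses the arc. These latencies are continuous in $(f,\omega)$. For $f_a>0$ this follows from uniqueness in (8), and at $f_a=0$ from $\mu_a\le B_a(f_a)\max_k\omega_k$.

An *$\omega$-equilibrium* is a flow in which each commodity uses only its shortest paths, whose length we again call $\pi_k$. It is a fair flow with lanes. Equal weights give back the usual Nash equilibrium.

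**Theorem 6.2.** *Consider any multicommodity instance with latencies in $\mathcal L_p$. Let $\|\cdot\|$ be a norm on $\mathbb R^K$ that is monotone on nonnegative vectors, and let $\varepsilon>0$. There are weights $\omega$ and an $\omega$-equilibrium such that*
$$\|\pi\|\le(1+\varepsilon)\,\alpha\,\|\bar\lambda(g)\|$$
*for every flow with lanes $g$, where $\bar\lambda_k(g)$ is the average latency of commodity $k$ under $g$.*

*Proof.* We first show that every $\omega$-equilibrium $f$ satisfies
$$\sum_k\omega_kd_k\pi_k\le\alpha\sum_k\omega_kd_k\bar\lambda_k(g).\tag{9}$$
Consider a lane of $g$ in arc $a$, with width $y$ and load $x=\sum_kx^k>0$. Put $\zeta:=x/y$. By the definition of $B_a$ and (8),
$$\sum_k\omega_kx^k\big(\ell_a(z_a^k)-\ell_a(\zeta)\big)\le\sum_k\frac{x^k}\zeta\,\mu_a=y\,\mu_a .$$
This also holds if $f_a=0$ or $\ell_a$ is constant. Summed over the lanes of $a$, the right-hand side is at most $\mu_a$, and (8) implies that $\mu_a\le\beta\sum_k\omega_kf_a^k\ell_a(z_a^k)$. Since $\pi_k$ is the length of a shortest path,
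$$\sum_k\omega_kd_k\pi_k\le\sum_{a,k}\omega_kg_a^k\,\ell_a(z_a^k)\le\sum_k\omega_kd_k\bar\lambda_k(g)+\beta\sum_k\omega_kd_k\pi_k .$$
This proves (9).

Let $U:=\{v\ge0: v\cdot x\le\|x\|\text{ for all }x\ge0\}$. This set is compact and convex, and it contains a strictly positive vector $v^0$. By monotonicity, $\|x\|=\max_{v\in U}v\cdot x$ for $x\ge0$. Let $\Omega$ consist of the weight vectors with $\omega_kd_k=v_k+\varepsilon v_k^0$ for some $v\in U$.

Map a pair $(f,\omega)$, with $f$ feasible and $\omega\in\Omega$, to the set of pairs $(f',\omega')$ in which $f'$ uses only shortest paths for the latencies induced by $(f,\omega)$, and $\omega'$ maximizes $\sum_k\omega'_kd_k\pi_k(f,\omega)$ over $\Omega$. This correspondence has a closed graph and nonempty convex values, so it has a fixed point by Kakutani's theorem. The fixed point is an $\omega$-equilibrium with $\|\pi\|\le\sum_k\omega_kd_k\pi_k$. The right-hand side of (9) is at most $(1+\varepsilon)\alpha\|\bar\lambda(g)\|$. □

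For the maximum norm, this restores the single-commodity guarantee $\alpha$, up to the factor $1+\varepsilon$, in all networks. A different norm gives the three goals together.

**Corollary 6.3.** *Let $0<\theta<1$ and $\varepsilon>0$. Every multicommodity instance with latencies in $\mathcal L_p$ has a fair flow with lanes $f$ such that*
$$L(f)\le(1+\varepsilon)\,\alpha\,\theta^{-p}L(f^{\rm MM}),\qquad C_1(f)\le(1+\varepsilon)\,\alpha\,(1-\theta)^{-p}C_1(f^{\rm SO}).$$

*Proof.* If one of the two optima is zero, the ordinary equilibrium will do. Otherwise, divide each arc into lanes of widths $\theta$ and $1-\theta$. Route each commodity either as in $f^{\rm MM}$ on the first lanes, or as in $f^{\rm SO}$ on the second lanes. Since $\ell(x/y)\le y^{-p}\ell(x)$ for $y\le1$, the choices can be made so that the resulting flow $g$ satisfies
$$\bar\lambda_k(g)\le\min\{\theta^{-p}L(f^{\rm MM}),\ (1-\theta)^{-p}\bar\lambda_k(f^{\rm SO})\}\quad\text{for all }k.$$
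Apply Theorem 6.2 to the norm
$$\|x\|:=\max\Big\{\frac{\theta^p\max_k|x_k|}{L(f^{\rm MM})},\ \frac{(1-\theta)^p\sum_kd_k|x_k|}{d\,C_1(f^{\rm SO})}\Big\},$$
for which $\|\bar\lambda(g)\|\le1$. □

For linear latencies and $\theta=1/2$, both guarantees are arbitrarily close to $8/3$.

## 7. Conclusion

For a scalable class of latency functions, one convex function $h$ describes all the ways in which an equilibrium can be improved. The classical price of anarchy is its single value $1/h(1)$. Objectives that emphasize slow users depend on the rest of the function and on who can pass room to whom. With one sink, room is exchanged only at equal distance from the sink. If $\alpha$ is finite, selfish routing is then within a constant factor of optimal for every finite $q$-norm, and its latencies have an exponential tail on the scale of the optimal maximum latency. With two sinks, both properties fail even for linear latencies.

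Two questions remain. For symmetric norms other than $C_q$, we decide whether the price of anarchy is finite but do not evaluate it in closed form. Also, Theorem 6.2 is an existence result, and we do not know how efficiently its weights and equilibrium can be computed.
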